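# Majorization Dictionary Learning on Noisy Data: Exponential Stalling from Worst-Case Starts, and a Polynomial-Time Variant for 0 < p < 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—The majorization method for $\ell_p$-penalized dictionary learning is known to converge to a critical point. We ask how long it takes to reach a local minimum when the training set is arbitrary apart from a small amount of Gaussian noise. For every $0<p\le1$, under a column-norm constraint, we construct training sets for which, with probability 0.99 over inverse-polynomial noise, some starting point keeps the method away from every local minimum for exponentially many iterations. For each fixed $0<p<1$, we then give a randomized variant that runs the same updates on a slowly changing copy of the data. With high probability over the noise and its own randomness, it comes within $\epsilon$ of an exact local minimum for the given data in a number of iterations that is linear in $\log(1/\epsilon)$ and polynomial in the dimensions, the scale parameters and the inverse noise level. This holds for bounded column norms and for bounded Frobenius norm, without a sparse generative model or an incoherence assumption.**

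***Index Terms*—Dictionary Learning, Majorization Methods, Smoothed Analysis, Local Minima, Linear Convergence**

## I. Introduction

A dictionary for a class of signals is usually learnt from a training matrix $Y\in\mathbb R^{d\times L}$ by reducing

$$\phi_Y(D,X)=\|Y-DX\|^2+\lambda\sum_{j,l}|x_{jl}|^p,\qquad 0<p\le1, \tag{1}$$

over coefficients $X\in\mathbb R^{N\times L}$ and dictionaries $D$ in an admissible set $\mathscr D\subset\mathbb R^{d\times N}$. The objective is not convex, and the practical aim is a local minimum.

Yaghoobi, Blumensath and Davies [1] introduced convex admissible sets and updated both factors by majorization. For $p=1$ they proved that the iterates approach a fixed point or a continuum of fixed points, and they left $p<1$ open. Later work [2]–[4] gives convergence to a single critical point. It does not show that this point is a local minimum, and its rates contain constants that are not controlled by the size of the problem.

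Training data contain noise, so smoothed analysis [5] is a natural setting for this question. We take

$$Y=\bar Y+\sigma\Gamma, \tag{2}$$

where $\bar Y$ is arbitrary and unknown, and $\Gamma$ has independent standard Gaussian entries. In this model the $k$-means method, a close relative of dictionary learning, stops in expected polynomial time even from the worst starting point [6].

### Contributions of the paper

Theorem 1 shows that the majorization method has no such guarantee, for any $0<p\le1$. Under the column-norm constraint, noise of inverse-polynomial size does not prevent exponentially long stalls. As in [6], the worst starting point may depend on the noisy data.

Theorem 2 shows that, for fixed $0<p<1$, a local minimum can nevertheless be found in smoothed polynomial time. With high probability, a randomized variant reaches a point from which the ordinary method converges linearly to a local minimum of (1). The convergence speed and the quadratic growth at the minimum are both at least inverse-polynomial, apart from unused blocks of atoms. The final cost is at most that of the initialization, up to a prescribed tolerance.

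The obstacle specific to dictionary learning is that the data act only on the product $DX$. They exert no force along changes of the factors that preserve this product. We show that the curvature of the admissible set and the concavity of the penalty together prevent any such direction from being a near-null vector of the Hessian.

Our polynomial has a large degree, so Theorem 2 is a complexity result rather than a practical schedule. We do not prove it for $p=1$.

### Organization of the paper

Section II describes the method and earlier guarantees. Section III states the results, and Section IV concludes. Appendices A and B prove Theorems 1 and 2.

### Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius. We write $\theta=(D,X)$ and $R=Y-DX$.

The atoms are partitioned into blocks $b$, with columns $D_b$ and coefficient rows $X^b$, and

$$\mathscr D=\{D:\|D_b\|\le1\text{ for all }b\}.$$

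A single block gives the Frobenius constraint of [1], and singleton blocks give the column-norm constraint. Other radii are absorbed into $\lambda$. A block is *live* if $X^b\ne0$. Iterations are counted in exact arithmetic.

## II. Dictionary Learning with the Majorization Method

### A. The updates

Let $\mathcal S(a)$ minimize $c_X(x-a)^2+\lambda|x|^p$, with ties resolved in favour of zero. Let $\mathcal P$ be the projection onto $\mathscr D$. A *sweep* $\theta^+=\mathcal M_Y(\theta)$ is one coefficient update followed by one dictionary update:

$$\begin{aligned}X^+&=\mathcal S(A),\qquad A=X+D^T(Y-DX)/c_X,\\ D^+&=\mathcal P\big(D+(Y-DX^+)X^{+T}/c_D\big).\end{aligned} \tag{3}$$

We have $\mathcal S(a)=0$ for $|a|\le\vartheta$, and $|\mathcal S(a)|\ge\beta$ otherwise. For $p=1$, $\vartheta=\lambda/(2c_X)$ and $\beta=0$. For $p<1$ (see [7]),

$$\beta=\Big(\frac{\lambda(1-p)}{c_X}\Big)^{1/(2-p)},\qquad \vartheta=\frac{2-p}{2(1-p)}\,\beta .$$

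For $a>\vartheta$, the value $x=\mathcal S(a)$ solves $a=x+\lambda px^{p-1}/(2c_X)$. The right side has derivative at least $1/2$ on $x\ge\beta$, so $\mathcal S$ is 2-Lipschitz on each of its three branches.

If $c_X\ge N+1$ and $c_D\ge\|X^+\|^2+1$, minimizing the two surrogates gives

$$\phi_Y(\theta^+)\le\phi_Y(\theta)-\|\theta^+-\theta\|^2. \tag{4}$$

Their optimality conditions are

$$c_X(x^+_{jl}-x_{jl})-[D^T(Y-DX)]_{jl}+\tfrac{\lambda p}{2}\operatorname{sgn}(x^+_{jl})|x^+_{jl}|^{p-1}=0\quad\text{if }x_{jl}^+\ne0, \tag{5}$$

$$c_D(D_b^+-D_b)-[(Y-DX^+)X^{+T}]_b+\gamma_bD_b^+=0, \tag{6}$$

where $\gamma_b\ge0$, and $\gamma_b=0$ unless $\|D_b^+\|=1$. A pair is *stationary* if it satisfies (5) and (6) with $\theta^+=\theta$. All fixed points and all local minima are stationary.

### B. Previously known guarantees

Global optimization is NP-hard for the $\ell_0$ formulations [8], [9]. The Kurdyka–Łojasiewicz theory [2]–[4] gives convergence of block methods to critical points. Bounds polynomial in $1/\epsilon$ are known for approximate first-order stationarity [10] and, in smooth problems, approximate second-order stationarity [11], [12]. Such points can be far from every local minimum. Quantitative linear convergence is known under assumed local regularity [11], or under a sparse generative model with a suitable initialization [13], [14].

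Smoothed polynomial bounds are known for low-rank semidefinite programming [15] and for complex polynomial systems [16]. The latter uses the random homotopy of Beltrán and Pardo, which is a precedent for randomizing the path to a given input.

On the negative side, gradient descent can take exponential time on specially constructed, unperturbed functions [17]. The 3-FLIP search for Max-Cut has superpolynomial smoothed complexity [18].

We borrow two arguments from [11], [12]: an orbit that gains little must stay local, and two nearby orbits cannot both remain at a saddle. Our second-moment argument is of the kind used for number partitioning [19].

## III. The Smoothed Complexity of the Method

### A. Exponential stalling

**Theorem 1.** *Fix $0<p\le1$ and use the column-norm constraint. There are constants $\lambda,c,C>0$ with the following property. For every sufficiently large multiple $L$ of 40, with $d=L+2$ and $N=2d$, there is a matrix $\bar Y$ with column norms at most $C$ such that the following holds for any $0<\sigma\le L^{-C}$, $c_X\ge N+1$ and $c_D\ge L^2$.*

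*With probability at least $0.99$ under (2), there is an admissible starting point whose first $2^{cL}$ iterates under (3) are all at distance at least $L^{-C}$ from every fixed point and every local minimum of $\phi_Y$.*

The starting point decides which samples share one atom. There are exponentially many choices, and for one of them the noise cancels almost exactly at an inflection point of the cost.

### B. The dithered method

Fix $0<p<1$, a value $c_X\ge N+1$, and $\delta\in(0,1)$. Let $n\ge2$ be an integer upper bound for

$$d,\ N,\ L,\ \|\bar Y\|,\ \sigma,\ 1/\sigma,\ \lambda,\ 1/\lambda,\ c_X,\ 1/\delta .$$

For a sufficiently large integer $C_p$, depending only on $p$, set

$$\Phi=n^8,\quad c_D=1+(2\Phi/\lambda)^{2/p},\quad Q=n^{C_p},\quad \eta=Q^{-24},\quad K=Q^{12},\quad T=Q^{47}.$$

Since $\|X\|^p\le\sum|x_{jl}|^p$, inequality (4) holds whenever $\phi_Y(\theta)\le2\Phi$.

The procedure $\mathrm{RUN}_Y(\theta)$ repeats $\mathcal M_Y$. It stops after the first sweep, from the $K$-th onward, that lowers the cost by at most $\eta^4$. The live blocks of its output have unit norm (Lemma B.1).

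At such an output $\theta$, let $\mathcal T$ be the space of pairs $v=(V,U)$ such that $U$ is supported within the support of $X$, $V_b\perp D_b$ for live blocks, and $V_b=0$ for the other blocks. Define the chart

$$\chi_\theta(v)=\Big(\big(\sqrt{1-\|V_b\|^2}\,D_b+V_b\big)_b,\ X+U\Big).$$

An *initializer* $\mathcal I$ is any measurable, possibly randomized, rule that returns an admissible pair with $\phi_Y(\mathcal I(Y))\le\|Y\|^2$. It may itself be another learning algorithm.

**Algorithm 1: Dithered majorization**

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw $G_1,\dots,G_\tau$ independently and uniformly from the unit ball of $\mathbb R^{d\times L}$. Put $Y_t=Y-\eta\sum_{s=t+1}^{\tau}G_s$, so that $Y_\tau=Y$.
2. Set $\theta_{\rm in}=\mathcal I(Y_0)$ and $\theta_0=\mathrm{RUN}_{Y_0}(\theta_{\rm in})$.
3. For $t=1,\dots,\tau$, draw $\xi$ uniformly from the unit ball of the space $\mathcal T$ at $\theta_{t-1}$. Let $\theta_t$ be whichever of $\mathrm{RUN}_{Y_t}(\theta_{t-1})$ and $\mathrm{RUN}_{Y_t}(\chi_{\theta_{t-1}}(\eta\xi))$ has the lower cost.
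4. Output $\theta_\tau$.

The algorithm aborts as soon as $\|Y_0\|^2$ or some $\phi_{Y_t}(\theta_t)$ exceeds $\Phi$. It does not use $\bar Y$.

**Theorem 2.** *Fix $0<p<1$. For every $\bar Y$, block partition and initializer, Algorithm 1 uses at most $Q^{144}$ sweeps. With probability at least $1-\delta$ over (2) and its own randomness, it does not abort, and $\mathcal M_Y$ has a fixed point $\theta^*=(D^*,X^*)$ with the following properties.*

*(a) For all $k\ge0$,*
$$\|\mathcal M_Y^k(\theta_\tau)-\theta^*\|\le(1-Q^{-5})^{k/2}.$$

*(b) Every admissible $(D,X)$ within distance $Q^{-6}$ of $\theta^*$ satisfies*
$$\phi_Y(D,X)\ge\phi_Y(\theta^*)+Q^{-5}\Big(\|X-X^*\|^2+\sum_{b\text{ live at }\theta^*}\|D_b-D_b^*\|^2\Big).$$

*(c) $\phi_Y(\theta^*)\le\phi_Y(\theta_{\rm in})+\delta$.*

Thus $Q^{144}+\lceil 2Q^5\log(1/\epsilon)\rceil$ sweeps suffice to come within $\epsilon$ of a local minimum. If $\theta_{\rm in}$ improves on $X=0$ by more than $\delta$, then (c) gives $X^*\neq0$. Under the Frobenius constraint the minimum is then strict. Under the column-norm constraint it is strict except for unused atoms.

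### C. Why noise in the data is enough

Let $H$ be the Hessian of $v\mapsto\phi_Y(\chi_\theta(v))$ at zero. Let $Jv=VX+DU$ be the first-order change of $DX$. Expanding (1) gives

$$\tfrac12\langle v,Hv\rangle=\|Jv\|^2-2\langle R,VU\rangle+\sum_bg_b\|V_b\|^2-\sum_{x_{jl}\neq 0} w_{jl}u_{jl}^2, \tag{7}$$

where $g_b=\langle R,D_bX^b\rangle$ and $w_{jl}=\frac12\lambda p(1-p)|x_{jl}|^{p-2}$.

Now pair $v=(V,U)$ with its reflection $\tilde v=(V,-U)$. In the bilinear form of (7), the terms $\langle R,VU\rangle$ cancel and the last term changes sign:

$$\tfrac12\langle\tilde v,Hv\rangle-\langle J\tilde v,Jv\rangle=\sum_bg_b\|V_b\|^2+\sum_{x_{jl}\neq 0} w_{jl}u_{jl}^2. \tag{8}$$

Near stationarity, every $g_b$ of a live block is positive, as is every $w_{jl}$. Hence $Hv$ and $Jv$ cannot both be small. A random change of the data therefore pushes the iterate along every near-null vector of $H$, and this produces an unusually large decrease of the cost. Such decreases can occur at only a small fraction of the stages, and the noise in (2) makes the last stage almost indistinguishable from a typical one.

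## IV. Conclusions

Noise in the training set does not give the majorization method the worst-start guarantee that it gives $k$-means. For $0<p<1$, it does allow a dithered version to find exact local minima with polynomial complexity, for arbitrary underlying signals and both admissible sets of [1].

Two questions remain. The first is whether Theorem 2 holds for $p=1$, where $\beta$ and $w_{jl}$ vanish. The second is the complexity of the undithered method from a starting point that is independent of the noise.

## Appendix A: Construction of the Stalling Examples

In this appendix, constants depend only on $p$, and "poly" denotes a bound $L^{O(1)}$.

### A. An inflection point in the plane

For small $\lambda$ and $u\ge1/4$, the function $x^2-2ux+\lambda x^p$ has second derivative at least 1 on $x\ge1/8$. Let $x(u)\ge1/5$ be its minimizer there, and let $h(u)$ be its minimum. Then $h'=-2x(u)$ and $|h''|\le4$. On $[1/4,1]$,

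$$h(u)=-u^2+\lambda u^p+O(\lambda^2),$$

and this expansion may be differentiated in $u$.

Put $d_t=(\cos t,\sin t)$, $q_1=d_{\pi/6}$, and

$$E(t)=h(\langle q_1,d_t\rangle)+h(\langle q_2,d_t\rangle).$$

For $\lambda=0$ and $q_2=d_{-\pi/3}$, the function $E$ is constant. At $\lambda=0$, the point $q_2=(a,b)$ contributes $(-2ab,\,2a^2-2b^2)$ to $(E'(0),E''(0))$, and this map has an invertible derivative. The implicit function theorem therefore gives $q_2=d_{-\pi/3}+O(\lambda)$ with $E'(0)=E''(0)=0$.

The operator $\partial_t^3+4\partial_t$ annihilates $\langle q,d_t\rangle^2$ for every $q$. It maps $\cos^pt$ to $-p(2-p)\kappa(t)$, where

$$\kappa(t)=\sin t\,\cos^{p-1}t\,\big(3+(1-p)\tan^2t\big)$$

is odd and strictly increasing on $(-\pi/2,\pi/2)$. Hence

$$E'''(0)=-\lambda p(2-p)\big(\kappa(\pi/3)-\kappa(\pi/6)\big)+O(\lambda^2)\ne0 .$$

Fix such a small $\lambda$, and reverse $t$ so that $E'''(0)>0$.

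### B. Exponentially many copies of the inflection point

Let $L=40m$ and $M=24/\lambda$. For large $m$, choose $u_1,u_2\in\mathbb R^2$ whose Gram matrix equals that of $q_1,q_2$ minus $(M^2/m)I$. Split the samples into two classes, each consisting of $m$ groups of 20. For a sample $l$ in class $i$, put

$$\bar y_l=(u_i,Me_l)\in\mathbb R^2\times\mathbb R^L .$$

A word $s\in\{1,\dots,20\}^m$ *selects* sample $s_j$ of group $j$ in both classes. By Hoeffding's inequality, a random word agrees with a given word in more than $m/10$ places with probability at most $e^{-m/200}$. A greedy choice therefore gives a set $\mathcal C$ of at least $e^{m/200}$ words that agree pairwise in at most $m/10$ places.

Fix $s$. The means of the selected samples in the two classes have the Gram matrix of $q_1,q_2$. Identify them with $q_1,q_2$, and identify their span $\Pi$ with the plane of Part A. A selected sample is then $q_i+n_l$, with $n_l\perp\Pi$. The $n_l$ sum to zero within each class, and $\sum_l\langle n_l,z\rangle^2\le M^2\|z\|^2$.

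For $z\perp\Pi$, define

$$F(t,z,Y)=\sum_{l\text{ selected}}h\big(\langle y_l,\sqrt{1-\|z\|^2}\,d_t+z\rangle\big).$$

For small $t$, we have $F(t,0,\bar Y)=mE(t)$ and $\nabla_zF(t,0,\bar Y)=0$. Moreover,

$$\nabla_z^2F(t,0,\bar Y)\succeq(m/5-4M^2)I\succeq I .$$

Derivatives of $F$ of each fixed order are polynomially bounded near $(0,0,\bar Y)$. The implicit function theorem thus gives, on a neighbourhood of radius $1/\mathrm{poly}$, a unique local minimizer $z(t,Y)$. The reduced function $\tilde F(t,Y)=F(t,z(t,Y),Y)$ has polynomially bounded derivatives through order four, and $\tilde F(t,\bar Y)=mE(t)$.

After shrinking the neighbourhood by a polynomial factor, $\partial_t^3\tilde F\ge1$. For $\|Y-\bar Y\|\le1/\mathrm{poly}$, let $t_s(Y)$ be the zero of $\partial_t^2\tilde F$, and put

$$\Psi_s(Y)=\partial_t\tilde F(t_s(Y),Y)=\min_t\partial_t\tilde F(t,Y).$$

Then $\Psi_s(\bar Y)=0$, and the first two derivatives of $\Psi_s$ are polynomially bounded.

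Column $l$ of $\nabla\Psi_s(\bar Y)$ vanishes unless $l$ is selected. For selected $l$ in class $i$, it equals $\partial_t[h'(\langle q_i,d_t\rangle)d_t]_{t=0}$. Its norm is at least $2/5$ and depends only on $i$. Consequently, the normalized gradients $a_s=\nabla\Psi_s(\bar Y)/\|\nabla\Psi_s(\bar Y)\|$ satisfy $|\langle a_s,a_{s'}\rangle|\le1/10$ for distinct $s,s'\in\mathcal C$.

**Lemma A.1.** *Let $\varepsilon=e^{-m/400}$ and $0<\sigma\le L^{-C}$, with $C$ large. With probability at least $0.99$, $\|\Gamma\|\le2L$ and some $s\in\mathcal C$ has $0<\Psi_s(Y)\le\varepsilon$.*

*Proof:* The event $\|\Gamma\|\le2L$ has probability $1-o(1)$. On this ball,

$$\frac{\Psi_s(\bar Y+\sigma\Gamma)}{\sigma\|\nabla\Psi_s(\bar Y)\|}=\langle a_s,\Gamma\rangle+\omega_s(\Gamma)=:\zeta_s ,$$

where the supremum and the Lipschitz constant of $\omega_s$ are at most $\sigma\,\mathrm{poly}=o(1)$. Extend $\omega_s$ to all $\Gamma$ by composing it with the projection onto the ball.

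Condition on the part of $\Gamma$ orthogonal to $a_s$ and $a_{s'}$. The map from $(\langle a_s,\Gamma\rangle,\langle a_{s'},\Gamma\rangle)$ to $(\zeta_s,\zeta_{s'})$ is then a bijection that moves points by $o(1)$ and changes areas by a factor $1+o(1)$. The same holds in one dimension. With $I=[\varepsilon,2\varepsilon]$, we obtain, uniformly in $s\neq s'$,

$$\Pr(\zeta_s\in I)=\frac{(1+o(1))\varepsilon}{\sqrt{2\pi}},\qquad \Pr(\zeta_s,\zeta_{s'}\in I)\le\frac{(1+o(1))\varepsilon^2}{2\pi\sqrt{0.99}} .$$

Let $Z$ count the words with $\zeta_s\in I$. Since $|\mathcal C|\varepsilon\to\infty$,

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\sqrt{0.99}-o(1).$$

Finally, $\sqrt{0.99}>0.99$ and $2\sigma\|\nabla\Psi_s(\bar Y)\|\le1$. ■

### C. Proof of Theorem 1

Take $s$ from Lemma A.1, and define $\theta^{[0]}$ as follows.

- The *main atom* $d$ has coordinates $(t_s,z(t_s,Y))$. Each selected sample uses only this atom, with coefficient $x(\langle y_l,d\rangle)$.
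- Each unselected sample uses only a private atom $y_k/\|y_k\|$, with coefficient $x(\|y_k\|)$.
- All remaining atoms are zero.

*The support is stable.* For $p<1$, the correlations $[D^TR]_{jl}$ are $O(1)$, while $c_X\vartheta\to\infty$ as $L\to\infty$.

For $p=1$, the correlation of a private atom with a selected residual is at most $6/M+o(1)=\lambda/4+o(1)$ in magnitude. An unselected residual equals $(\lambda/2)y_k/\|y_k\|$, and its correlation with any other atom is at most $\lambda/M+o(1)$. Thus, for every $p$, the correlations off the support are below $c_X\vartheta$ by a constant margin. On the support, the entries of $A$ exceed $1/5$, whereas $\vartheta\to0$.

It follows that on pairs with this support, within $1/\mathrm{poly}$ of $\theta^{[0]}$, the sweep preserves the support and is poly-Lipschitz. Along the orbit, the private atoms and their coefficients remain fixed. The main atom remains on the sphere, because its update has an outward radial component: at $\theta^{[0]}$,

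$$\Big\langle d,\sum_lr_lx_l\Big\rangle=\frac{\lambda p}2\sum_lx_l^p .$$

The first sweep leaves $X$ unchanged and moves $d$ by $O(\Psi_s)=O(\varepsilon)$. Inequality (4) applies because $\|X\|^2=O(L)$.

*No stationary pair is nearby.* Suppose that one lay within $1/\mathrm{poly}$ of $\theta^{[0]}$. Equation (5) excludes new nonzero coefficients: for $p=1$ by the margin, and for $p<1$ because $|x|^{p-1}$ would be too large. By (5) and (6), its main atom has unit norm and is a critical point of $F$. This contradicts $\partial_t\tilde F\ge\Psi_s>0$.

*The orbit is slow.* Put $r=\|\theta^{[k]}-\theta^{[0]}\|$. In the neighbourhood, the cost along the orbit is at least a constant plus $\tilde F(t,Y)$, with equality at $\theta^{[0]}$. Taylor expansion at $t_s$ bounds the total decrease by $\mathrm{poly}\cdot(\varepsilon r+r^3)$. By (4) and the Cauchy–Schwarz inequality,

$$r^2\le k\cdot\mathrm{poly}\cdot(\varepsilon r+r^3).$$

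At the first $k$ with $r\ge\sqrt\varepsilon$, the Lipschitz bound gives $r\le\mathrm{poly}\cdot\sqrt\varepsilon$. Hence $k\ge\varepsilon^{-1/2}/\mathrm{poly}>2^{cL}$ for a suitable $c$. Until then, the orbit stays at distance at least $1/\mathrm{poly}$ from all stationary pairs. ■

## Appendix B: Convergence Study of the Dithered Method

In this appendix, $a\lesssim b$ and $a=O(b)$ mean $|a|\le n^Cb$, where $C$ depends only on $p$ and not on $C_p$. We choose $C_p$ last, so that the positive powers of $Q$ used below dominate all such factors.

If $\phi_Y(\theta)\le2\Phi$, then $\theta$, $R$ and $Y$ are $O(1)$. The numbers $\beta$, $\vartheta$ and their reciprocals are also $O(1)$.

The volumes of the unit balls in dimensions $k-1$ and $k$ have ratio at most $\sqrt k$. Therefore, a set that meets every line in a given direction in length at most $\ell$ has probability $O(\ell)$ under the uniform distributions of Algorithm 1. We call this the *slab bound*.

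### A. Local form of a sweep

**Lemma B.1.** *Suppose that $\phi_Y(\theta)\le2\Phi$ and $\Delta=\|\theta^+-\theta\|\le1/Q$. Every live block of $\theta^+$ then has $\|D_b^+\|=1$, $g_b\gtrsim1$ and $\gamma_b=g_b+O(\Delta)$, where $g_b$ is evaluated at $\theta^+$. The other blocks of the dictionary do not move.*

*Proof:* Multiply (5) by $x^+_{jl}$ and sum over the rows in $b$. This gives

$$g_b=\frac{\lambda p}2\sum_{j\in b,\,l}|x^+_{jl}|^p+O(\Delta),$$

and the sum is at least $\beta^p$. The inner product of (6) with $D^+_b$ gives $\gamma_b\|D_b^+\|^2=g_b+O(\Delta)>0$. Hence $\gamma_b>0$ and $\|D^+_b\|=1$. The last claim follows from (3). ■

**Definition B.1.** A pair $(Y,\theta)$ is *settled* if $\phi_Y(\theta)\le\Phi$ and $\theta=\mathcal M_Y(\theta^-)$ for some admissible $\theta^-$ with $\phi_Y(\theta^-)\le2\Phi$ and $\|\theta-\theta^-\|\le\eta^2$.

By (4), every $(Y_t,\theta_t)$ is settled until the algorithm aborts.

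Fix a settled pair, and write $\chi=\chi_\theta$ and $f(v,Y')=\phi_{Y'}(\chi(v))$. The derivatives of $f$ through order three are $O(1)$ when $\|v\|\le\min(\beta,1)/2$ and $\|Y'-Y\|\le1$. Equations (5) and (6) give $\nabla_vf(0,Y)=O(\eta^2)$. Thus, for $Y'=Y+\eta G$ with $\|G\|\le1$, and for $\|v\|\le\rho$ with $\eta\le\rho\le Q^{-2}$,

$$\nabla_vf(v,Y')=Hv-2\eta J^TG+O(\rho^2). \tag{9}$$

**Lemma B.2.** *For all $v\in\mathcal T$, $\|v\|\lesssim\|Hv\|+\|Jv\|$.*

*Proof:* We have $g_b\gtrsim1$ for live blocks by Lemma B.1, and $w_{jl}\gtrsim1$ because $X=O(1)$. So the right side of (8) is $\gtrsim\|v\|^2$. The left side is $\lesssim\|v\|(\|Hv\|+\|Jv\|)$. ■

**Lemma B.3.** *There is a linear operator $P=O(1)$ on $\mathcal T$, depending only on the settled pair, such that*

$$\langle z,(P-\tfrac12H)z\rangle\ge\|z\|^2\quad\text{for all }z\in\mathcal T. \tag{10}$$

*Moreover, if $\mathcal M_{Y'}(\chi(v))=\chi(v+\Delta)$ and $\|v\|,\|v+\Delta\|\le\rho$, with $Y'$ and $\rho$ as in (9), then*

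$$P\Delta=-\nabla_vf(v,Y')+O(\rho\|\Delta\|). \tag{11}$$

*Proof:* Let $g$ and $w$ act by blockwise and entrywise multiplication, and put

$$P=\begin{pmatrix}2(c_D+g)&H_{VU}\\0&2(c_X-w)\end{pmatrix}.$$

For $z=(V,U)$, the mixed terms in (10) cancel. By (7), what remains is

$$\sum_b(2c_D+g_b)\|V_b\|^2-\|VX\|^2+\sum(2c_X-w_{jl})u_{jl}^2-\|DU\|^2 .$$

Since $|x_{jl}|\ge\beta$, we have $w_{jl}\le c_X/2$. This proves (10).

Linearizing the last term of (5) gives the $U$-row of (11). For the $V$-row, apply to (6) the adjoint of the derivative of the dictionary chart at $v$. This adjoint annihilates the current live blocks, and it maps the dictionary increment to $\Delta_V+O(\rho\|\Delta\|)$. Hence

$$2(c_D+\gamma)\Delta_V+\nabla_Vf\big(v+(0,\Delta_U),Y'\big)=O(\rho\|\Delta\|).$$

Now use $\gamma_b=g_b+O(\rho)$, which follows from Lemma B.1, and expand the gradient in $\Delta_U$. ■

### B. Regular pairs give linear convergence

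**Definition B.2.** Put $\mu=Q^{-4}$. A settled pair is *regular* if $H\succeq\mu I$ and every entry of $A=X+D^TR/c_X$ satisfies $\big||a_{jl}|-\vartheta\big|\ge\eta^{3/2}$.

**Proposition B.1.** *If $(Y,\theta)$ is regular, there is a fixed point $\theta^*$ with $\phi_Y(\theta^*)\le\phi_Y(\theta)$ that satisfies (a) and (b) of Theorem 2, with $\theta$ in place of $\theta_\tau$.*

*Proof:* The function $f=f(\cdot,Y)$ is $\mu/2$-strongly convex on $\|v\|\le Q^{-5}$. Every point of this ball with $f(v)\le f(0)$ satisfies

$$\|v\|\le4\|\nabla f(0)\|/\mu\lesssim Q^4\eta^2=Q^{-8}\eta^{3/2}.$$

In particular, $f$ has an interior minimizer $v^*$. Put $\theta^*=\chi(v^*)$.

For any such $v$, the margin in Definition B.2 shows that the sweeps from $\chi(v)$ and from $\theta^-$ use the same branches of $\mathcal S$. Therefore $\mathcal M_Y(\chi(v))$ has the support of $X$ and lies within $O(Q^4\eta^2)$ of $\theta$. By Lemma B.1 and (4), it is again the image of a point of the ball with $f\le f(0)$. By induction, the whole orbit has the form $\chi(v_k)$.

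By (4), (11) and strong convexity,

$$f(v_k)-f(v_{k+1})\ge\|v_{k+1}-v_k\|^2\gtrsim\|\nabla f(v_k)\|^2\ge\mu\big(f(v_k)-f(v^*)\big).$$

So the cost gap contracts by a factor of at most $1-Q^{-5}$ per sweep. Its initial value is $O(\eta^4/\mu)$, and it is at least $\mu\|v_k-v^*\|^2/4$. This gives (a). The sweep is continuous near $\theta^*$, so $\theta^*$ is a fixed point.

For (b), modify a competitor within $Q^{-6}$ of $\theta^*$ in three steps.

1. Delete its coefficients outside the support of $X^*$. The quadratic term has slope $O(1)$, while $\lambda|x|^p\ge\lambda Q^{6(1-p)}|x|$. The cost therefore falls by at least the $\ell_1$ norm of the deleted entries.
2. Replace the non-live blocks by those of $D^*$. The cost does not change.
3. Scale each live block to unit norm. The radial derivative is $-2g_b+O(Q^{-6})$, so the cost falls by $\gtrsim\sum_{b\text{ live}}(1-\|D_b\|)$.

The result is a point $\chi(v)$ with $\|v\|\le Q^{-5}$, and $f(v)-f(v^*)\ge\mu\|v-v^*\|^2/4$. Adding these bounds gives (b). ■

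### C. Irregular pairs give a large decrease

The *gain* of stage $t$ is $\phi_{Y_t}(\theta_{t-1})-\phi_{Y_t}(\theta_t)$. It is nonnegative.

**Proposition B.2.** *Let $(Y,\theta)$ be settled but not regular. A stage with fresh independent $G$ and $\xi$, and data $Y'=Y+\eta G$, has gain at least $Q^2\eta^2$ with probability at least $1/3$.*

*Proof:* Call a run from $\chi(v_0)$, with $\|v_0\|\le\eta$, *weak* if its final cost exceeds $\phi_{Y'}(\theta)-Q^2\eta^2$. It suffices to show that, with probability at least $1/3$, one of the two runs is not weak.

By (9), the initial cost of such a run is at most $\phi_{Y'}(\theta)+O(\eta^2)\le2\Phi$. By (4), a weak run satisfies

$$\sum_k\|\theta^{[k+1]}-\theta^{[k]}\|^2\le2Q^2\eta^2. \tag{12}$$

A change of support or sign requires a step of length at least $\beta-\eta$, so none occurs. By Lemma B.1 and the Cauchy–Schwarz inequality, the iterates for $1\le k\le K$ have the form $\chi(v_k)$, with $\|v_k\|\lesssim\sqrt k\,Q\eta$. If $\rho\ge\eta$ bounds $\|v_k\|$ and $\|v_{k+1}\|$, then (9) and (11) give

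$$P(v_{k+1}-v_k)=-Hv_k+2\eta J^TG+O(\rho^2). \tag{13}$$

Irregularity leaves three cases.

*Case 1: some $|a_{jl}|$ is within $\eta^{3/2}$ of $\vartheta$.* We have $|\langle d_j,r_l\rangle|\gtrsim1$. This follows from (5) if $x_{jl}\ne0$, and from $a_{jl}=\langle d_j,r_l\rangle/c_X$ if $x_{jl}=0$. Hence $\|d_j\|\gtrsim1$.

The new data shift $a_{jl}$ by $\eta[D^TG]_{jl}/c_X$. By symmetry and the slab bound, the first sweep from $\theta$ changes the support with probability at least $\frac12-O(\eta^{1/2})$. That run is then not weak.

*Case 2: $H$ has a unit eigenvector $e$ with eigenvalue in $[-\mu,\mu]$.* Lemma B.2 gives $\|Je\|\gtrsim1$.

Suppose that the run from $\theta$ is weak. By (12), some $k<Q^4$ has $\|v_{k+1}-v_k\|\lesssim\eta/Q$. We may take $\rho\lesssim Q^3\eta$. The inner product of (13) with $e$ gives

$$|\langle G,Je\rangle|\lesssim Q^{-1}+\mu Q^3+Q^6\eta\lesssim Q^{-1}.$$

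By the slab bound, this event has probability $O(1/Q)$.

*Case 3: no eigenvalue lies in $[-\mu,\mu]$, and a unit eigenvector $e$ has eigenvalue below $-\mu$.* Fix $G$. Suppose that $\xi$ and $\xi'=\xi+te$ both give weak runs, with $|t|\ge Q^{-1/2}$.

Let $z_k$ be the difference of their chart coordinates. Put $\Delta_k=z_{k+1}-z_k$ and $\psi(z)=\frac12\langle z,Hz\rangle$. Then $\psi(z_0)\le-\eta^2Q^{-5}/2$. Subtracting the two instances of (13), with $\rho\lesssim Q^7\eta$, gives

$$P\Delta_k=-Hz_k+\omega_k,\qquad\|\omega_k\|\lesssim Q^{14}\eta^2=Q^{-10}\eta\qquad(k<K).$$

By (10),

$$\psi(z_{k+1})-\psi(z_k)\le-\|\Delta_k\|^2+\|\Delta_k\|\|\omega_k\|\le\|\omega_k\|^2/4 .$$

The total increase over $K$ steps is $O(\eta^2Q^{-8})$, so $\psi(z_k)\le-\eta^2Q^{-5}/4$ throughout. The spectral assumption now gives

$$\|Hz_k\|^2\ge\mu\,|\langle z_k,Hz_k\rangle|\ge\eta^2Q^{-9}/2 .$$

Thus $\|\Delta_k\|^2\gtrsim\eta^2Q^{-9}$, and $\sum_{k<K}\|\Delta_k\|^2\gtrsim Q^3\eta^2$. But (12), applied to both runs, bounds this sum by $8Q^2\eta^2$. This is a contradiction.

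The values of $\xi$ that give weak runs therefore meet each line parallel to $e$ in length at most $Q^{-1/2}$. By the slab bound, they have probability $O(Q^{-1/2})$. ■

### D. Proof of Theorem 2

*A forward experiment.* Consider a second experiment in which $Y_0$ has the law (2), independently of $\tau$ and the increments, and $Y_t=Y_{t-1}+\eta G_t$.

Conditionally on $\tau$ and the increments, the laws of $Y_0$ in the two experiments are Gaussians with covariance $\sigma^2I$. Their means differ by $W=\eta\sum_{t\le\tau}G_t$. The total variation distance between the experiments is therefore at most

$$\mathbb E\|W\|/\sigma\le\eta\sqrt T/\sigma=O(Q^{-1/2}).$$

In both experiments, the output and the final data $Y_\tau$ are the same functions of $Y_0$, $\tau$, the increments and independent auxiliary randomness. It suffices to analyze the forward experiment. Continue it for $T$ stages, so that $\tau$ is independent of the whole process.

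*The cost balance.* Put $E_t=\phi_{Y_t}(\theta_t)$, with $E_0=\|Y_0\|^2$ if the algorithm aborts at once. Let $\nu$ be the first $t$ with $E_t>\Phi$. For $t<\nu$,

$$E_{t+1}=E_t+2\eta\langle R_t,G_{t+1}\rangle+\eta^2\|G_{t+1}\|^2-\mathrm{gain}_{t+1}. \tag{14}$$

The inner product has conditional mean zero. Also $\mathbb EE_0\le n^2+n^4$ and $T\eta^2=1/Q$. Hence

$$\mathbb EE_{T\wedge\nu}+\mathbb E\sum_{t<T\wedge\nu}\mathrm{gain}_{t+1}\le2n^4 .$$

Both terms are nonnegative. The first gives $\Pr(\nu\le T)\le2n^4/\Phi\le\delta/4$. The second, together with Proposition B.2, gives

$$\Pr\big(\tau<\nu\text{ and }(Y_\tau,\theta_\tau)\text{ is not regular}\big)\le\frac{6n^4}{TQ^2\eta^2}=\frac{6n^4}{Q}.$$

Outside these two events, Proposition B.1 proves (a) and (b).

*Comparison with the initializer.* The stopped martingale $\mathsf M=2\eta\sum_{t<\tau\wedge\nu}\langle R_t,G_{t+1}\rangle$ satisfies $\mathbb E\mathsf M^2\le4\Phi/Q$. If the algorithm does not abort, then

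$$E_0\le\phi_{Y_0}(\theta_{\rm in})\le\phi_{Y_\tau}(\theta_{\rm in})+2\sqrt\Phi\,\|W\|.$$

Summing (14) gives

$$E_\tau\le\phi_{Y_\tau}(\theta_{\rm in})+2\sqrt\Phi\,\|W\|+|\mathsf M|+1/Q .$$

By Markov's inequality, the last three terms sum to more than $\delta$ with probability $O(Q^{-1/2})$. Since $\phi_{Y_\tau}(\theta^*)\le E_\tau$, this proves (c). The total failure probability is at most $\delta/4+O(Q^{-1/2})\le\delta$.

*Number of sweeps.* There are at most $2T$ runs. Each starts at cost at most $2\Phi$, and so uses at most $K+2\Phi\eta^{-4}+1$ sweeps. The total is at most $Q^{144}$. ■
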